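\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dist}{\operatorname{dist}}

\title{Spectrally constrained random cubic graphs\\ are universal for finite-range ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study maximum entropy ensembles of $N$-node cubic graphs with a soft constraint on the adjacency spectrum, in which the Lagrange parameter is a polynomial with coefficients of order $\log N$. These ensembles turn out to be universal. Take any finite-range Gibbs distribution on finitely many permutations with finite-valued spins, with at most logarithmic couplings. After each site is replaced by a cell of $K$ nodes, with $K$ fixed and $N$ a multiple of $K$, a spectral ensemble reproduces this distribution to within $1/N$ in total variation. The sum over graphs equals the target partition function times an explicit factor, with relative error at most $1/N$. This gives exactly solved connected phases with a tunable loop density, and reproduces finite-range ensembles of regular graphs of any degree. It also gives spectral ensembles that crystallise locally into decorated lattices of any dimension $d\geq2$. Their generating functions contain the free energy of any chosen translation-invariant finite-range lattice model, such as the Ising model. The polynomials used have high degree.
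\end{abstract}

\section{Introduction}

The random graphs that we can analyse are mostly tree-like, whereas the lattices and networks that they are meant to represent are full of short loops. Rewarding triangles in an exponential ensemble leads to dense clumps \cite{Strauss}. Roberts and Coolen \cite{RC} proposed instead to constrain the entire adjacency spectrum, and hence the numbers of closed paths of all lengths. Coolen \cite{Coolen} added hard degree constraints and developed a replica formalism for the resulting ensemble. This programme rests on two hopes: that spectral constraints suffice to tailor complex loopy structures, and that the sum over graphs can be evaluated.

Later work has mainly found obstacles. For bounded degrees and a size-independent Lagrange parameter the graphs remain locally tree-like \cite{BC,AC1}, so the parameter must grow with the number of nodes $N$. At the scale $\log N$ the model has been solved for degree two \cite{ABFC}. For higher degrees an imposed density of triangles is realised by disconnected cliques, as observed in \cite{Coolen,AC1,AC2} and proved for a hard constraint in \cite{HLM}. Connected loopy graphs can be built by gluing prescribed motifs \cite{KN}, and graph Hamiltonians designed to grow lattices have been explored, largely numerically \cite{KMS,KTB,ACE}. None of this tells us what a spectral constraint can produce in general. The difficulty is that the spectrum supplies only one number for each path length, summed over all loop shapes and over the whole graph.

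In this paper I show that, already for degree three, spectral constraints can do whatever finite-range interactions can do, up to a bounded change of length scale. The Lagrange parameter is a polynomial of fixed degree with coefficients of order $\log N$, and $N$ must be a multiple of a fixed integer. The result concerns the full Gibbs distribution and the partition function, and it holds at finite $N$. The notion of universality is modelled on that of De las Cuevas and Cubitt \cite{DC} for spin models (see also \cite{RED}). There the interaction graph is given, and the couplings are set bond by bond. Here the graph has to assemble itself, under a Hamiltonian that sees only its eigenvalues. The proof uses permutation covers \cite{GT} and a trace formula of the kind known for quantum graphs \cite{Roth,KS}. Its central step is a sign in that formula, which lets us reward open chains of chosen lengths without also rewarding cycles.

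\section{Definitions}

Graphs are simple and nondirected, and are identified with their adjacency matrices $\bc$. They are cubic if all degrees equal three. If $\varrho(\mu|\bc)$ is the eigenvalue density and $\hat\varrho$ is a polynomial, then $N\int\!\mathrm{d}\mu\,\hat\varrho(\mu)\varrho(\mu|\bc)=\Tr\hat\varrho(\bc)$. For labelled cubic graphs, the ensemble and generating function of \cite{Coolen} are therefore
\begin{equation}
p(\bc)=\frac{\rme^{\Tr\hat\varrho(\bc)}}{Z_N[\hat\varrho]}\prod_{i\leq N}\delta_{3,\sum_jc_{ij}},
\qquad
\Phi[\hat\varrho]=\frac1N\log Z_N[\hat\varrho].
\label{eq:ensemble}
\end{equation}

We next define the ensembles to be reproduced. Fix integers $r,R\geq1$ and a finite nonempty set $\Sigma$. A \emph{configuration} $X$ on the sites $\{1,\ldots,n\}$ consists of permutations $\pi_1,\ldots,\pi_r$ of the sites and a spin $s(x)\in\Sigma$ at each site. Let $W$ be the set of reduced words of length at most $R$ in the letters $\pi_i^{\pm1}$. We write $xw$ for the site reached from $x$ by following the word $w$. The \emph{type} of $x$ is
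\[
\theta_X(x)=\big(s(xw),\,\delta_{xw,x}\big)_{w\in W}\ \in\ \Theta=(\Sigma\times\{0,1\})^W .
\]
For any function $h:\Theta\to\mathbb{R}$, with $\|h\|=\max|h|$, the associated \emph{finite-range ensemble} is
\begin{equation}
P_h(X)=\frac{1}{\ZZ_n[h]}\exp\sum_{x\leq n}h(\theta_X(x)).
\label{eq:target}
\end{equation}
For large enough $R$ the type determines the neighbourhood of any given radius, with its spins and loops. Hence (\ref{eq:target}) covers every finite-range Hamiltonian that does not refer to the names of the sites.

\begin{theorem}\label{thm:main}
Given $r$, $R$ and $\Sigma$, there are positive integers $K$, $D$, $C$, polynomials $f_*$ and $f_\theta$ $(\theta\in\Theta)$, and a coding $X\mapsto\bc[X]$ of $n$-site configurations by cubic graphs with $N=Kn$ nodes, with the following properties.
\begin{enumerate}
\item[(i)] Each site becomes a connected cell of $K$ nodes, and each node lies on a triangle. The cells of distinct sites $x$ and $y$ are linked if and only if $y=xw$ for some $w\in W$. Two coded graphs are isomorphic if and only if their configurations are.
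\item[(ii)] $\Tr f_\theta(\bc[X])$ is the number of sites of type $\theta$. Every cubic graph has $\Tr f_*(\bc)\geq0$, with equality if and only if it is coded, i.e.\ isomorphic to some $\bc[X]$.
\item[(iii)] Let $n\geq1$ and $h$ be arbitrary, let $N=Kn$, and choose
\[
\hat\varrho=\sum_{\theta\in\Theta}h(\theta)f_\theta-\lambda f_*,\qquad \lambda\geq C(\log N+\|h\|).
\]
A graph drawn from (\ref{eq:ensemble}) is then coded with probability at least $1-1/N$. Given that it is coded, the isomorphism class of its configuration has exactly the law prescribed by (\ref{eq:target}). Moreover
\begin{equation}
Z_N[\hat\varrho]=(1+\epsilon_N)\,\frac{N!}{2^{Dn}\,n!}\,\ZZ_n[h],\qquad 0\leq\epsilon_N\leq\frac1N .
\label{eq:Z}
\end{equation}
\end{enumerate}
\end{theorem}

Sections \ref{sec:sum}--\ref{sec:exploit} contain the proof. In these sections all constants, including those implied by $O(\cdot)$, depend only on $r$, $R$ and $\Sigma$, unless a subscript shows a further dependence.

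\section{Calculation of the generating function}\label{sec:sum}

\subsection{Coded graphs}

We build cubic graphs from two kinds of pieces. A \emph{junction} is a triangle, and a \emph{diamond} is the four-node clique $K_4$ with one link removed. The \emph{ports} of a piece are its nodes of internal degree two. A \emph{wire} of length $m\geq0$ joins two junction ports through a chain of $m$ diamonds, linked port to port. A \emph{ring} is a closed chain of diamonds. The \emph{skeleton} of a graph assembled in this way is the cubic multigraph whose vertices are the junctions and whose edges are the wires. The links between pieces form a matching, so they lie on no triangle. The pieces can therefore be recognised from the graph.

We need a fixed base graph $B$. Let $I$ be the disjoint union of $\{1,\ldots,r\}$ and $W$. Start from the complete graph on the $2|I|$ symbols $\iota^\pm$, $\iota\in I$. For each $\iota$ add a further edge $e_\iota$ from $\iota^-$ to $\iota^+$, called a \emph{chord}. Then replace each symbol by a cycle with one vertex for each incident edge. The result $B$ is simple, cubic, connected and triangle-free, with $L=4|I|^2\geq64$ vertices and $3L/2$ edges. Any three distinct chords lie, in any prescribed order and directions, on a cycle that contains no other chord. Fix a spanning tree of $B$ without chords, and orient all edges other than the chords arbitrarily. Give the chord $e_w$ the word $w$, the chord $e_i$ the word $\pi_i$, and every other edge the empty word. We write $w(e)$ for the word of the edge $e$.

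A \emph{colour} is a pair $(e,\theta)$ of an edge of $B$ (its \emph{label}) and an element of $\Theta$ (its \emph{mark}). We choose positive multiples $\xi(e,\theta)$ of $L+1$ such that
\begin{enumerate}
\item[(a)] $\sum_e\xi(e,\theta)$ does not depend on $\theta$;
\item[(b)] different multisets of at most $L$ colours have different sums of $\xi$.
\end{enumerate}
To see that this is possible, note that (a) defines a rational subspace that contains the vector of ones. A linear form vanishes on this subspace only if, for each $\theta$, its coefficients are independent of $e$. The difference of two multisets as in (b) cannot have this property, since $B$ has more than $L$ edges. A generic positive rational point of the subspace therefore obeys (b), and we rescale it. The \emph{allowed lengths} are
\begin{equation}
m(e,\theta)=M+\xi(e,\theta),\qquad M=L(1+\max\xi).
\label{eq:lengths}
\end{equation}
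They are distinct and lie in $[M,\frac43M]$. Thus each wire of allowed length has a definite colour.

The graph $\bc[X]$ has one junction $(a,x)$ for each vertex $a$ of $B$ and each site $x$. For each edge $e=(a,a')$ and each site $x$ it has a wire of colour $(e,\theta_X(x))$ from $(a,x)$ to $(a',xw(e))$. The cell of $x$ consists of the junctions and wires that we have just associated with $x$. By (a), each cell has the same number $D$ of diamonds, and hence $K=3L+4D$ nodes.

An isomorphism of coded graphs preserves wire lengths. It therefore preserves colours and cells, and induces an isomorphism of configurations. Conversely, every isomorphism of configurations arises in this way. This proves (i). An automorphism that fixes all sites fixes all ports, so it can only exchange the two inner nodes of some diamonds. Hence
\begin{equation}
|\Aut\bc[X]|=2^{Dn}|\Aut X|.
\label{eq:aut}
\end{equation}

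\subsection{The sum over graphs}

Let $\dist(\bc,\bc')$ be the least total number of nodes that must be deleted from two cubic graphs to leave isomorphic induced subgraphs. The two graphs may have different sizes. Intersecting common subgraphs shows that $\dist$ obeys the triangle inequality. Each node lies on a bounded number of closed paths of a given length, so for every polynomial $f$ there is a constant $C_f$ with
\begin{equation}
|\Tr f(\bc)-\Tr f(\bc')|\leq C_f\dist(\bc,\bc').
\label{eq:lipschitz}
\end{equation}
We will use five nested classes of graphs, each of which includes the empty graph:
\begin{itemize}
\item $\KK_0$: all cubic graphs;
\item $\KK_1$: those without a $K_4$ in which each node lies on a triangle;
\item $\KK_2$: those in $\KK_1$ with no rings, a simple skeleton, and only allowed wire lengths;
\item $\KK_3$: those in $\KK_2$ for which the labels define a covering map from the skeleton to $B$;
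\item $\KK_4$: the coded graphs.
\end{itemize}
We will see in section \ref{sec:triangles} that all members of $\KK_1$ are assembled from junctions and diamonds.

\begin{proposition}\label{prop:stages}
For $i=1,\ldots,4$ there is a polynomial $q_i$ such that $\Tr q_i(\bc)=0$ for all $\bc\in\KK_4$, and $\Tr q_i(\bc)\geq\dist(\bc,\KK_i)$ for all $\bc\in\KK_{i-1}$. There are also polynomials $f_\theta$ such that $\Tr f_\theta(\bc[X])$ is the number of sites of type $\theta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}, given Proposition \ref{prop:stages}]
Suppose that $\Tr f$ vanishes on $\KK_4$ and is at least $\dist(\cdot,\KK_4)$ on $\KK_i$. Let $\bc\in\KK_{i-1}$, and let $\bc'$ be a nearest member of $\KK_i$. By (\ref{eq:lipschitz}),
\[
\Tr f(\bc)+(C_f+1)\Tr q_i(\bc)\ \geq\ \Tr f(\bc')+\dist(\bc,\bc')\ \geq\ \dist(\bc,\KK_4).
\]
Starting from $f=0$ at $i=4$, four such steps give a polynomial $f_*$ with
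\begin{equation}
\Tr f_*=0\ \text{ on }\KK_4,\qquad \Tr f_*\geq\dist(\cdot,\KK_4)\ \text{ on }\KK_0 .
\label{eq:penalty}
\end{equation}
This proves (ii).

The class of $X$ contains $n!/|\Aut X|$ labelled configurations. By (\ref{eq:aut}), the class of $\bc[X]$ contains $N!/(2^{Dn}|\Aut X|)$ labelled graphs. By (ii), their Boltzmann weights agree. This gives the conditional law in (iii), and shows that the coded graphs contribute exactly $N!\,\ZZ_n[h]/(2^{Dn}n!)$ to $Z_N$.

Now let $\bc$ have $N$ nodes and $\dist(\bc,\KK_4)=j\geq1$. A nearest coded graph has between $n-j$ and $n+j$ sites. We correct this number by adding sites that are fixed by all $\pi_i$, or by removing sites and letting each $\pi_i$ skip them. Each operation moves the coded graph a bounded distance. So for some integer $C_1$ there is a coded graph $\bc'$ on the same $N$ nodes that agrees with $\bc$ outside a set of at most $C_1j$ nodes. Given $\bc'$, we can specify $\bc$ by listing these nodes and their neighbours, which leaves at most $N^{4C_1j}$ possibilities. By (\ref{eq:lipschitz}) and (\ref{eq:penalty}), $\Tr\hat\varrho(\bc)\leq\Tr\hat\varrho(\bc')+(C_2\|h\|-\lambda)j$. The total weight of the uncoded graphs, relative to that of the coded ones, is therefore
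\begin{equation}
\epsilon_N\leq\sum_{j\geq1}\big(N^{4C_1}\rme^{C_2\|h\|-\lambda}\big)^j .
\label{eq:peierls}
\end{equation}
This is at most $1/N$ if $\lambda\geq(4C_1+2)\log N+C_2\|h\|$.
\end{proof}

It remains to prove Proposition \ref{prop:stages}. We call a quantity \emph{spectral} on a class of graphs if it equals $\Tr f(\bc)$ throughout that class, for one fixed polynomial $f$. Since $q_i$ can be rescaled, it suffices to bound $\dist(\bc,\KK_i)$ up to a constant factor.

\section{Scattering theory}

\subsection{Forcing junctions and diamonds}\label{sec:triangles}

Let a cubic graph have $n_\ell$ cycles of length $\ell$, and $n_{\rm p}$ pairs of triangles with a common link. Sorting closed paths by what is left after all backtracking has been removed gives the standard formulae
\[
\Tr\bc^3=6n_3,\qquad \Tr\bc^4=15N+8n_4,\qquad
\Tr\bc^6=87N+6n_3+96n_4+12n_6+12n_{\rm p}.
\]
In a cubic graph, triangles with a common node have a common link. A maximal cluster of overlapping triangles is thus a junction, a diamond, or a component $K_4$. Its numbers of nodes, triangles and pairs are $(3,1,0)$, $(4,2,1)$ and $(4,4,6)$, respectively. Hence
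\begin{equation}
\tfrac16\Tr\big(\bc^6-12\bc^4-4\bc^3+99\big)=N-3n_3+2n_{\rm p}+2n_6=N_0+2n_6,
\label{eq:sextic}
\end{equation}
where $N_0$ counts the nodes that lie on no triangle or in a $K_4$. Coded graphs have no such nodes and no hexagons, so for them (\ref{eq:sextic}) vanishes.

In a general cubic graph we delete the $N_0$ nodes. Each port that has lost its link is then attached to a new junction, whose other two ports are joined by a wire of length one. The result lies in $\KK_1$, at distance $O(N_0)$. A multiple of the sextic in (\ref{eq:sextic}) can therefore serve as $q_1$.

\subsection{Formula for the spectrum}

Let $\bc\in\KK_1$ have $n_{\rm J}$ junctions and $n_{\rm D}$ diamonds. Both numbers are spectral on $\KK_1$, since $N=3n_{\rm J}+4n_{\rm D}$ and $n_3=n_{\rm J}+2n_{\rm D}$.

A closed walk $\gamma$ in the skeleton is a sequence of $|\gamma|\geq1$ oriented wires, each of which starts, cyclically, at the junction where the previous one ends. Let $m(\gamma)$ be the sum of their lengths. Let $b(\gamma)$ be the number of \emph{reversals}, i.e.\ of steps that are followed, cyclically, by the same wire in the opposite direction. We work with formal series in $u=1/\mu$.

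\begin{lemma}\label{lem:trace}
There are power series
\[
T=2u^3+O(u^4),\qquad \tau=u^2+O(u^3),\qquad \eta=1-2u^3+O(u^4),
\]
independent of the graph, such that every coefficient of the series
\begin{equation}
\EE(\bc)=\sum_\gamma\frac{1}{|\gamma|}\,T^{m(\gamma)+b(\gamma)}\,\tau^{|\gamma|}\,(-\eta)^{b(\gamma)}
+\sum_{\rm rings}\ \sum_{j\geq1}\frac2j\,T^{jm}
\label{eq:trace}
\end{equation}
is spectral on $\KK_1$. In the last term, $m$ is the number of diamonds in the ring.
\end{lemma}

\begin{proof}
Let $\bP$ be the matrix of the perfect matching of the ports, so $\bP^2=1$. We write $\bJ$ for a square matrix of ones. Eliminating the inner nodes of the diamonds by a Schur complement gives
\[
\det(\mu-\bc)=(\mu^2-1)^{n_{\rm D}}\det(\bQ-\bP).
\]
Here $\bQ$ is block diagonal. It has a $3\times3$ block $\mu+1-\bJ$ for each junction, and a $2\times2$ block $\mu-\frac{2}{\mu-1}\bJ$ for each diamond. For any scalar series $g=O(u)$, with $\kappa=1-g^2$, multiplying out shows that
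\[
(\bQ-\bP)(1+g\bP)=(\bQ-g)(1-\bS\bP),\qquad \bS=\kappa(\bQ-g)^{-1}-g .
\]
The determinant of $\bQ-g$ factorises over the pieces, and $\det(1+g\bP)=\kappa^{(3n_{\rm J}+2n_{\rm D})/2}$. So $\log\det(1-u\bc)$ differs from $\log\det(1-\bS\bP)$ by $n_{\rm J}$ times one fixed series plus $n_{\rm D}$ times another. It follows that all coefficients of $-\log\det(1-\bS\bP)=\sum_{j\geq1}j^{-1}\Tr(\bS\bP)^j$ are spectral.

We now choose $g$ such that diamonds do not reflect. Put $y=\mu-g$ and $v=(\mu-1)y-4$. A diamond block of $\bS$ equals $\frac\kappa y(1+\frac2v\bJ)-g$, so its diagonal vanishes if
\begin{equation}
g=\frac\kappa y\Big(1+\frac2v\Big).
\label{eq:g}
\end{equation}
Since $1/y=u/(1-ug)$ and $1/v=u^2/[(1-u)(1-ug)-4u^2]$, equation (\ref{eq:g}) determines $g$ order by order. One finds
\begin{equation}
g=u+O(u^3),\qquad 1/\kappa=1+u^2+O(u^4),\qquad 1/v=u^2+u^3+O(u^4).
\label{eq:expansions}
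\end{equation}
The off-diagonal entry of a diamond block is $T=2\kappa/(yv)$, and $g=\kappa/y+T$.

A junction block of $\bS$ equals $\frac{\kappa}{y+1}(1+\frac{1}{y-2}\bJ)-g$. Its off-diagonal entries are $\tau=\kappa/[(y+1)(y-2)]$. Its diagonal entries are
\[
\frac{\kappa}{y+1}+\tau-\frac\kappa y-T=\frac{2\tau}{y}-T
=\frac{T\tau}{\kappa}\big[v-(y+1)(y-2)\big]=\frac{T\tau}{\kappa}(gy-2).
\]
By (\ref{eq:g}) this equals $-T\tau\eta$, with $\eta=2/\kappa-1-2/v$. The stated expansions of $T$, $\tau$ and $\eta$ follow from (\ref{eq:expansions}).

A term of $\Tr(\bS\bP)^j$ describes a closed trajectory that alternately crosses a link and scatters in a piece. It passes straight through each diamond, with a factor $T$. At a junction it changes port, with a factor $\tau$, or reverses, with a factor $-T\tau\eta$. So it either circles a ring, in one of two directions, or follows a closed walk in the skeleton. After summation over starting points, a trajectory with $t$-fold cyclic symmetry has the prefactor $1/t$, both in the logarithm and in (\ref{eq:trace}). Hence $-\log\det(1-\bS\bP)=\EE(\bc)$.
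\end{proof}

\section{Exploiting the structure of the trace formula}\label{sec:exploit}

We refer to the terms of (\ref{eq:trace}) as \emph{orbits}. The \emph{order} of an orbit is the lowest power of $u$ that it contains. For a closed walk this is
\begin{equation}
3m(\gamma)+2|\gamma|+3b(\gamma).
\label{eq:order}
\end{equation}

\subsection{Forcing the wire lengths}

Here we construct $q_2$, so we assume that $\bc\in\KK_1$. We first control the short wires. An orbit is \emph{elementary} if it is one turn around a ring, one turn around a cycle of the skeleton (possibly of only one or two wires), or a \emph{bounce} along a single wire and back. The bounce on a wire of length $m$ contributes in total
\begin{equation}
\Omega_m=T^{2m+2}\tau^2\eta^2,
\label{eq:bounce}
\end{equation}
which has order $6m+10$. Let $a_\ell$ count the elementary orbits of order $\ell$, disregarding starting point and direction. Each of them contributes at least 1 to the coefficient $\EE_\ell$ of $u^\ell$ in $\EE$.

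The support of any other orbit contains an elementary orbit of strictly lower order. For rings this is clear. If the support of a walk contains a cycle, then by (\ref{eq:order}) the walk has at least the order of that cycle, with equality only for a single turn around it. If the support is a tree, each of its wires is traversed at least twice and there are at least two reversals. The order is then at least that of the bounce on any of these wires, with equality only for the bounce itself.

Only a bounded number of orbits of order at most $\ell$ pass through a given wire or ring. It follows that
\[
\EE_\ell\geq a_\ell-C_\ell\sum_{j<\ell}a_j .
\]
We add these inequalities for $\ell<6M+10$, with positive weights that grow sufficiently fast as $\ell$ decreases. This gives a spectral quantity $F$ with
\begin{equation}
F\ \geq\ \nu=\sum_{\ell<6M+10}a_\ell .
\label{eq:nu}
\end{equation}
Note that $\nu$ is at least the number of wires shorter than $M$. In a coded graph all bounces have order at least $6M+10$ and all cycles have order above $9M$, so there $F=0$.

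Next we reward the allowed lengths. This needs care, because a cycle of two wires can have the same order as a bounce. Put
\[
\psi_{3m+2j}=T^m\tau^j,\qquad m\geq0,\quad j\in\{0,1,2\}.
\]
For each $\ell\geq2$ this defines exactly one series $\psi_\ell$, and it has order $\ell$. Together with $1$ and $u$, the $\psi_\ell$ with $2\leq\ell<9M$ thus form a basis of the power series modulo $u^{9M}$. Since $\eta^2=1-2T+O(u^4)$, formula (\ref{eq:bounce}) becomes
\begin{equation}
\Omega_m=\psi_{6m+10}-2\psi_{6m+13}+O(u^{6m+14}).
\label{eq:sign}
\end{equation}
The minus sign allows us to construct a linear functional $\Lambda$ on the series modulo $u^{9M}$ with
\begin{equation}
\Lambda(\psi_\ell)\geq1\ \ (2\leq\ell<9M),\qquad
\Lambda(\Omega_m)=-m\ \ (m\text{ allowed}),\qquad
\Lambda(\Omega_m)\geq0\ \ (\text{other }m).
\label{eq:Lambda}
\end{equation}
We fix the values $\Lambda(\psi_\ell)\geq1$ in order of decreasing $\ell$. For allowed $m$ we have $6m+13<9M$. We take $\Lambda(\psi_{6m+13})$ so large that the value of $\Lambda(\psi_{6m+10})$ dictated by (\ref{eq:sign}) and $\Lambda(\Omega_m)=-m$ is at least 1. For other $m$ with $6m+10<9M$ we take $\Lambda(\psi_{6m+10})$ so large that $\Lambda(\Omega_m)\geq0$. All remaining values are set to 1. These prescriptions do not conflict, since $10\not\equiv13\pmod 6$.

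There are $O(\nu)$ orbits of order below $9M$ that use a wire shorter than $M$. Any other walk of order below $9M$ has at most two steps, so it is a bounce or has no reversals. In the second case it contributes a positive multiple of some $\psi_\ell$, as do the orbits on rings.

Let $n'_{\rm D}$ count the diamonds that are not in wires of allowed length. Let $n_{\rm c}$ count the skeleton cycles made of one or two wires of allowed length; these have order at most $8M+4<9M$. Then (\ref{eq:Lambda}) gives
\[
n_{\rm D}+\Lambda(\EE)\ \geq\ n'_{\rm D}+n_{\rm c}-C_3\nu .
\]
For coded graphs the left-hand side vanishes, as their only orbits of order below $9M$ are allowed bounces. So the spectral quantity $n_{\rm D}+\Lambda(\EE)+(C_3+1)F$ vanishes on $\KK_4$, and on $\KK_1$ it is at least $j=n'_{\rm D}+n_{\rm c}+\nu$.

Now remove all rings, all wires whose length is not allowed, and the wires of the $n_{\rm c}$ short cycles. This affects $O(j)$ nodes, the wires of length zero being counted by $\nu$. The remaining skeleton is simple. Connect each free junction port to the degree-two vertex of a new copy of $K_4$ with one edge subdivided. Here the copy is part of the skeleton, and all new wires are given an allowed length. We arrive at a member of $\KK_2$ at distance $O(j)$, which establishes the existence of $q_2$.

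\subsection{Forcing a cover of the base graph}

For $\bc\in\KK_2$, let $\mathcal{N}(\ba,b)$ count the closed walks in the skeleton that have $b$ reversals and whose steps carry the multiset of colours $\ba$.

\begin{lemma}\label{lem:counts}
If $|\ba|\leq L$, then $\mathcal{N}(\ba,b)$ is spectral on $\KK_2$.
\end{lemma}

\begin{proof}
Walks with the same $(\ba,b)$ contribute the same series to (\ref{eq:trace}). By (\ref{eq:lengths}) and (\ref{eq:order}) its order is $(3M+2)|\ba|+3(\xi(\ba)+b)$, where $\xi(\ba)$ is the sum of $\xi$ over $\ba$. For $|\ba|\leq L$ the second term is at most $3M$. The order is then below $(3M+2)(L+1)$, and it determines $|\ba|$ and $\xi(\ba)+b$. Reduction modulo $L+1$ gives $b$, after which property (b) gives $\ba$. These series therefore have distinct orders, and are linearly independent modulo $u^{(3M+2)(L+1)}$. Longer walks vanish modulo this power. Hence each $\mathcal{N}(\ba,b)$ is a fixed linear combination of coefficients of $\EE$.
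\end{proof}

Let $j$ be the sum of $\mathcal{N}(\ba,b)$ over all pairs with $|\ba|\leq6$ that occur in no member of $\KK_3$. It is spectral on $\KK_2$ and vanishes on $\KK_3$. We show that $\dist(\bc,\KK_3)=O(j)$, which provides $q_3$.

Say that a junction \emph{lies over} the vertex $a$ of $B$ if its three labels are the three edges at $a$. Suppose that a junction lies over no vertex. Since $B$ is simple and triangle-free, two of its wires have labels that are equal or disjoint. Going out and back along each of these two wires gives a four-step walk with $b=2$. This walk is counted in $j$: in a cover, a four-step walk with a single label has $b=4$, and no walk uses just two disjoint labels.

Suppose next that both ends of a wire lie over the same vertex $a$. The wire is then the middle one of three consecutive wires that carry the three labels at $a$. Going along these and back gives a six-step walk with $b=2$. This walk is also counted in $j$: in a cover, a closed walk with exactly these labels explores a three-legged star, so it has $b\geq3$.

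Both kinds of failure therefore occur $O(j)$ times. Delete the offending wires, and the offending junctions with their wires. For each edge $(a,a')$ of $B$, the wires with that label now form a matching between the junctions over $a$ and those over $a'$, which misses $O(j)$ junctions. Since $B$ is connected, the numbers of junctions over different vertices differ by $O(j)$. We add $O(j)$ junctions to make these numbers equal, and complete each matching with new wires of the right label. The result lies in $\KK_3$, as required.

\subsection{Forcing correct marks}

Let $\bc\in\KK_3$. We call a wire a \emph{tree wire} if its label belongs to the spanning tree of $B$. The tree wires form disjoint copies of that tree, which we take as our sites. For each edge $e$, each site $x$ owns one wire with label $e$, namely the one whose tail lies in $x$. Its head lies in a site $x\pi_e$, and this defines a permutation $\pi_e$. The fundamental cycle of an edge outside the spanning tree is the cycle that it forms with the tree. A lift of a cycle of $B$ \emph{closes} if it returns to its starting junction after one turn.

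By Lemma \ref{lem:counts}, the following numbers are spectral on $\KK_3$:
\begin{itemize}
\item the number of wires of a given colour, obtained from the two-step walks;
\item the number of pairs of wires that meet at a junction and have given colours, obtained from the four-step walks with $b=2$ that use each of the two colours twice;
\item the number of closed lifts of a given cycle of $B$ with given marks. A cycle has at most $L$ edges, and a closed walk that uses each of its labels exactly once, and no other label, runs around such a lift.
\end{itemize}
The first of these, for any fixed label, provides the polynomials $f_\theta$. By summing over marks and subtracting, we can also count the wires of a given colour that do, or do not, lie on a closed lift of a given cycle through their label. Hence the total number $j$ of violations of the following rules is spectral on $\KK_3$.
\begin{enumerate}
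\item[(R1)] If two wires meet at a junction, and each is a tree wire or has its tail there, then their marks agree.
\item[(R2)] If $e$ is outside the spanning tree and $w(e)$ is empty, all lifts of its fundamental cycle close.
\item[(R3)] For $w,w'\in W$ with $w'=w\pi_i^{\pm1}$, fix a cycle of $B$ whose chords are, in this order, $e_w$, $e_i^{\pm1}$ and $e_{w'}^{-1}$. All its lifts close.
\item[(R4)] The mark of a wire with label $e_w$ states that $w$ returns to its starting site if and only if the wire lies on a closed lift of the fundamental cycle of $e_w$.
\item[(R5)] The mark of a wire with label $e_w$ assigns to $w$ the same spin as the mark of each tree wire at its head assigns to the empty word.
\end{enumerate}
Coded graphs obey all five rules.

For general $\bc\in\KK_3$, define a configuration $X$ by $\pi_i=\pi_{e_i}$, with $s(x)$ the spin assigned to the empty word by the mark of one fixed tree wire of $x$. Consider a site $x$ with no violation within a sufficiently large constant distance. By (R1), all wires owned by $x$ have the same mark. By (R2), wires with an empty word do not leave their site, at $x$ or nearby. By (R3) and induction on the length of $w$, we then have $x\pi_{e_w}=xw$ for all $w\in W$. By (R4) and (R5), the common mark is $\theta_X(x)$. The wires owned by $x$ thus have the same ends and lengths in $\bc$ as in $\bc[X]$.

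There are only $O(j)$ other sites, so $\dist(\bc,\bc[X])=O(j)$. This provides $q_4$, and completes the proofs of Proposition \ref{prop:stages} and Theorem \ref{thm:main}. \qed

\section{Interpretation and applications of the theorem}

\subsection{A connected phase with tunable loop density}

Our first example shows that a spectral ensemble can have a continuously adjustable density of loops without shattering, and that its sum over graphs can be explicit.

\begin{corollary}\label{cor:connected}
There are polynomials $f_1,f_2$ and integers $K,D$ with the following property. Fix $0<z<1$, let $N=Kn\to\infty$, and put $\hat\varrho=f_1\log(zn)-f_2\log N$. Then
\[
Z_N[\hat\varrho]=(1+o(1))\,N!\,(n!)^2\,2^{-Dn}\,\rme^{zn-1}.
\]
With probability tending to one the graph is connected, each node lies on a triangle, and a fixed cycle of $B$ has $zn+o(n)$ closed lifts, each of which gives loops of bounded length.
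\end{corollary}

\begin{proof}
Take $r=3$, $R=1$, a single spin value, $h=\log(zn)\,\delta_{x\pi_3,x}$ and $f_2=2Cf_*$. Let $f_1$ be the sum of the $f_\theta$ over the types in which $\pi_3$ returns. Expanding over sets of fixed points of $\pi_3$ gives
\[
\ZZ_n=(n!)^3\sum_{j\leq n}\frac{(zn-1)^j}{j!}=(1+o(1))(n!)^3\rme^{zn-1},
\]
which we insert into (\ref{eq:Z}). Comparing nearby values of $z$, via Markov's inequality, shows that $\pi_3$ has $zn+o(n)$ fixed points with probability tending to one. These correspond to the closed lifts of the fundamental cycle of $e_3$. Finally, $\pi_1$ and $\pi_2$ are independent and uniform. They have a common nontrivial invariant set with probability at most $\sum_{1\leq j\leq n/2}\binom nj^{-1}=O(1/n)$.
\end{proof}

\subsection{Regular graphs and processes on them}

\begin{corollary}\label{cor:regular}
Fix a degree $k$, a radius and a finite spin set. Consider a distribution of $k$-regular graphs with spins on $N'$ nodes, with $kN'$ even. Suppose that its log-weight is the sum over nodes of a function, of size $O(\log N')$, of the isomorphism class of the rooted ball of that radius with its spins. Then there is an integer $K$ such that, for large $N'$, this distribution is obtained by decoding an ensemble (\ref{eq:ensemble}) with $N=KkN'$, up to isomorphism and an error $O(1/N)$ in total variation. The polynomial $\hat\varrho$ has bounded degree and coefficients of size $O(\log N)$.
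\end{corollary}

\begin{proof}
Take the $n=kN'$ half-links as sites. Let $\pi_1$ permute the half-links at each node cyclically, let $\pi_2$ exchange the two halves of each link, and let each half-link carry the spin of its node. Call such configurations valid. For large $R$, validity is a condition on the types of the sites, and the log-weight has the form (\ref{eq:target}). A graph with spins $G$ is represented by $n!\,((k-1)!)^{N'}/|\Aut G|$ valid configurations. So conditioning on validity gives the required law. We set $h=-\lambda'\log n$ on the invalid types.

A configuration with $j\geq1$ invalid sites can be made valid by changes at $O(j)$ sites. We keep the nodes that are far from invalid sites, with the links among them, and regroup the other sites into nodes without links. While two half-links remain unpaired, at nodes $i$ and $i'$ (possibly equal), we choose a link $ll'$ at distance at least two from both and replace it by $il$ and $i'l'$. Such a link exists unless the number of links is bounded. In that case $j$ is of order $n$, and any valid configuration will do.

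The argument that gave (\ref{eq:peierls}) now shows that invalid configurations have probability $O(1/n)$ if the constant $\lambda'$ is large. It remains to apply Theorem \ref{thm:main}.
\end{proof}

This covers arbitrary weights for finitely many connected motifs. It also covers spin systems that equilibrate jointly with their graph, for any fixed integer number of spin replicas.

\subsection{Finite-dimensional lattices}

Let $U$ be a real function of finitely many spins on $\mathbb{Z}^d$, each with values in a finite set. Let $P(\beta)$ be the limit of $\ell^{-d}\log\sum_s\exp(\beta\sum U)$ for boxes of side $\ell\to\infty$, where the inner sum runs over the translates of $U$ that fit in the box.

\begin{corollary}\label{cor:lattice}
For each $d\geq2$ and each such $U$ there are polynomials $f_1,f_2$, an integer $K$ and a constant $c$ such that, for every real $\beta$ and for $N\to\infty$ through multiples of $K$,
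\begin{equation}
\Phi[\beta f_1-f_2\log N]=\log N+c+\frac{P(\beta)}{K}+o(1).
\label{eq:lattice}
\end{equation}
With probability tending to one the graph is coded. For each fixed radius, the fraction of its sites whose neighbourhood under $\pi_1,\ldots,\pi_d$ differs from that in $\mathbb{Z}^d$ tends to zero in probability.
\end{corollary}

We first show that nearly commuting permutations have almost no entropy beyond that of relabelling. For a tuple $Y$ of permutations, let $t(Y)$ count the triples $(x,i,i')$ with $i<i'$ and $x\pi_i\pi_{i'}\neq x\pi_{i'}\pi_i$.

\begin{lemma}\label{lem:commute}
Let $\alpha=3+\log_2(2d)$. For $k\leq d$ put $A_k(n)=\frac{1}{n!}\sum_Yn^{-\alpha t(Y)}$, where $Y$ runs over the $k$-tuples of permutations of $n$ sites. Then $A_k(n)\leq\rme^{o(n)}$.
\end{lemma}

\begin{proof}
We have $A_1=1$, and use induction on $k$. Fix a $(k-1)$-tuple $Y$, and count the permutations $\pi_k$ that fail to commute with it at exactly $t$ pairs $(x,i)$. There are at most $(dn)^t$ choices for these pairs. Cutting the corresponding arrows $x\to x\pi_i$ splits the affected orbits of $Y$ into at most $2t$ parts. On each part, $\pi_k$ is determined by one value. On the union of the other orbits, $\pi_k$ is an isomorphism onto a union of orbits, and so it extends to an automorphism of $Y$. The count is therefore at most $(dn^3)^t|\Aut Y|$.

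Summing over $t$ gives $A_k(n)\leq2\sum_{[Y]}n^{-\alpha t(Y)}$, where the sum is now over isomorphism classes. Each class is a multiset of transitive classes. A transitive class on $m$ sites has at most $m$ automorphisms, so the weights $m^{-\alpha t}$ of these classes add up to at most $mA_{k-1}(m)\leq\rme^{o(m)}$. Hence, for each $0<y<1$,
\[
\sum_{n\geq1}A_k(n)y^n\ \leq\ 2\prod_{[Y]\ {\rm transitive}}\big(1-|Y|^{-\alpha t(Y)}y^{|Y|}\big)^{-1}<\infty,
\]
where $|Y|$ is the number of sites of $Y$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lattice}]
There is a finite set of tiles with nearest-neighbour matching rules that tiles $\mathbb{Z}^2$, but for which no tiling has a nonzero period \cite{Berger,Robinson}. We obtain such a set for $\mathbb{Z}^d$ by superposing one layer of tiles for each coordinate plane, constant in the other directions. Let $\sigma$ be the limit of $\ell^{-d}$ times the logarithm of the number of legal tilings of a box of side $\ell$. It exists by subadditivity.

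Take $r=d$, and let each site carry a spin and a tile. For $z\in\mathbb{Z}^d$ write $\pi^z=\pi_1^{z_1}\cdots\pi_d^{z_d}$, and evaluate $U$ at $x$ on the spins at the sites $x\pi^z$. A site $x$ is \emph{defective} if two of the permutations fail to commute at $x$, or if the tiles at $x$ and some $x\pi_i$ do not match. With $\lambda'=\alpha d^2+1$ we choose
\begin{gather*}
h=\beta U-\lambda'\log N\cdot1_{\rm defective},\\
f_1=\sum_\theta U(\theta)f_\theta,\qquad
f_2=\lambda'\sum_{\theta\ {\rm defective}}f_\theta+C(\lambda'+2)f_* .
\end{gather*}
Theorem \ref{thm:main} applies for large $N$. By (\ref{eq:Z}), formula (\ref{eq:lattice}) follows with $c=-1+(\sigma-D\log2)/K$ once we show that
\begin{equation}
\log(\ZZ_n/n!)=n\,(P(\beta)+\sigma)+o(n).
\label{eq:pressure}
\end{equation}

For the lower bound, let the $\pi_i$ be the translations of a torus of side $\ell=\lfloor n^{1/d}\rfloor$, with all remaining sites fixed. This tuple has $n!/[\ell^d(n-\ell^d)!]=n!\,\rme^{-o(n)}$ labelled copies. We sum over all spins and all legal tilings of the box from which the torus is glued. There are $O(n^{1-1/d})$ defective sites, which cost a factor $\rme^{-o(n)}$. This gives the lower bound in (\ref{eq:pressure}).

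For the upper bound, a configuration with $j$ defective sites has $t\leq d^2j$, so its penalty factor is at most $n^{-\alpha t}n^{-j}$. By Lemma \ref{lem:commute}, the configurations with $j>\varepsilon n$ have total weight at most $n!\,\rme^{O(n)}n^{-\varepsilon n}$. They are negligible for each $\varepsilon>0$. The sum of $n^{-j}$ over all possible sets of defective sites is at most $\rme$. By the same lemma, it therefore suffices to bound the sum $Z'$ of $\exp(\beta\sum_xU)$ over spins and tiles, for fixed permutations and a fixed set of at most $\varepsilon n$ defective sites.

Fix a box of side $\ell$ around the origin. If no defective site lies within a large enough distance $\ell'$ of $x$, then $z\mapsto x\pi^z$ respects the lattice steps on this box and is injective there. Indeed, if injectivity failed for arbitrarily large $\ell'$, we would find arbitrarily large legal patches with one fixed nonzero period. By compactness there would then be a periodic tiling. Call such a site $x$ \emph{good}. All but $C_\ell\,\varepsilon n$ sites are good, which proves the statement about neighbourhoods.

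Now cover the sites by the boxes around all good $x$, together with the $\ell^d$ singletons $\{x\pi^z\}$ for each other $x$. Since each $\pi^z$ is a bijection, each site is covered exactly $\ell^d$ times. Write $\log Z'$ as the entropy plus the mean log-weight of the associated Gibbs distribution. By Shearer's inequality \cite{CGFS}, this entropy is at most $\ell^{-d}$ times the sum of the entropies of the marginals on the covering sets. For a good box, the marginal entropy plus the mean log-weight of its sites is at most the logarithm of the box partition function (spins and tiles), plus $O(\ell^{d-1})$. Therefore
\[
\log Z'\leq n\big[P(\beta)+\sigma+\delta_\ell+O(C_\ell\,\varepsilon)\big],\qquad \lim_{\ell\to\infty}\delta_\ell=0 .
\]
Taking $n\to\infty$, then $\varepsilon\to0$, and then $\ell\to\infty$ completes the proof of (\ref{eq:pressure}).
\end{proof}

Since $\Phi$ is convex in $\beta$, the ensemble average of $\int\!\mathrm{d}\mu\,f_1(\mu)\varrho(\mu|\bc)$ tends to $P'(\beta)/K$ wherever this derivative exists. For the Ising model with $d=2$, a polynomial moment of the eigenvalue density thus follows Onsager's internal energy \cite{Onsager}, including its logarithmically divergent slope at the critical point.

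\section{Scope of the results and next steps}

Of the two hopes behind the ensemble (\ref{eq:ensemble}), the first is justified up to a change of length scale: the spectrum alone can impose any finite-range rule. The second now has a precise limitation. The sum over graphs reduces to (\ref{eq:Z}) for the polynomials constructed here, and it is sometimes explicit. But by Corollary \ref{cor:lattice}, any formula that gives $\Phi$ up to $o(1)$ for all polynomials with coefficients of order $\log N$ must also give the free energy of the three-dimensional Ising model.

Several questions remain. The cell size $K$ and the degrees of our polynomials are very large, so the theorem does not describe low-degree choices such as $\alpha_3\mu^3+\alpha_4\mu^4$. It would be useful to know the lowest degree at which lattices appear. The simulated graphs may have any degree, but the simulating graphs are cubic, because (\ref{eq:sextic}) and (\ref{eq:sign}) were derived for that case. Our spins equilibrate together with the graph, so quenched averages are not covered, and we have said nothing about the time needed to sample from (\ref{eq:ensemble}). Finally, I do not know whether $\Phi[f\log N]/\log N$ converges for every polynomial $f$. By (\ref{eq:Z}), a proof for cubic graphs would settle the corresponding question for all the ensembles (\ref{eq:target}).

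\end{document}
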